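# Learning Nash Equilibria through Reinforcement without Fast Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when Erev–Roth reinforcement learning follows its deterministic approximation forever. Ianni (2007) assumed that the replicator dynamics contract at an exponential rate. She bounded the probability of ever straying by more than $\varepsilon$ by $C/(K\varepsilon^2)$, where $K$ measures initial experience. General results on stochastic approximation give exponential bounds, but they too require an attractor.

We show that no attraction is needed. Take any finite game with positive payoffs and any mean trajectory that converges, however slowly, or approaches a cycle. The probability of straying is exponentially small in $K$, for every $\varepsilon$, if and only if the trajectory is Lyapunov stable in the directions that play can perturb. We give a bound valid for every $K$ and identify the exact exponent over the infinite horizon. The results cover all pure Nash equilibria of generic extensive games without chance moves, and all interior initial conditions in potential games.

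JEL: **C72, C73, D83.**

## 1 Introduction

In the learning model of Roth and Erev (1995) and Erev and Roth (1998), each player chooses an action with probability proportional to the payoff it has accumulated. The model is usually analysed through a differential equation of replicator type, which describes experienced players well over bounded spells of time. Predictions about which equilibrium is learned require the approximation to hold forever.

Ianni (2007, 2014) obtained such an approximation when deterministic trajectories approach one another exponentially fast, and applied it near strict Nash equilibria. Many games of interest are not covered. In extensive games, choices off the equilibrium path typically produce continua of equilibria, along which nothing contracts. With weakly dominated actions, convergence can be logarithmic in the number of rounds. In these cases no restoring force undoes the errors as they accumulate.

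The main result of this paper (Theorem 1) improves on Ianni's theorem, and on the general bounds reviewed in Section 3, in three ways.

1. It replaces contraction by Lyapunov stability of the trajectory, and shows that this condition is necessary as well as sufficient for an exponentially small failure probability.
2. It bounds the failure probability at every level of experience in terms of one deterministic quantity, the stability radius of the trajectory.
3. It identifies the exact exponential rate of the failure probability over the infinite horizon, whether or not the trajectory is stable.

The theorem assumes a regularity property of the trajectory. This property is automatic if the trajectory converges or approaches a cycle. It also holds for all trajectories of any game once a large enough constant is added to the payoffs.

Section 2 sets out the model. Section 3 reviews earlier work and introduces the ingredients of the result. Section 4 states the theorem, applies it and outlines its proof. Section 5 concludes, and the Appendix contains the proofs.

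## 2 The model

Players $i=1,\dots,N$ have finite action sets $A^i$, not all singletons. Payoffs satisfy $0<\underline\pi\le\pi^i(a)\le\overline\pi$ on $A=\times_iA^i$, and are extended multilinearly to the set $\Delta$ of mixed profiles. The state is a vector of propensities $q=(q^i_k)\in\mathbb R^d$, where $d=\sum_i|A^i|$. Put

$$\gamma^i(q)=\sum_kq^i_k,\qquad x^i_k(q)=\frac{q^i_k}{\gamma^i(q)},\qquad p_a(q)=\prod_ix^i_{a_i}(q).$$

Let $v(a)\in\mathbb R^d$ have entry $\pi^i(a)$ in each position $(i,a_i)$ and zeros elsewhere. In round $n$ the profile $a(n)$ is drawn from $p(q(n))$, and

$$q(n+1)=q(n)+v(a(n)),\qquad q(0)=Kb. \tag{1}$$

Here $b$ has positive entries, written $b>0$, and $K\ge1$. By the Markov property, observing a process from a late round $n_0$ onwards amounts to taking $K$ of order $n_0$.

The *mean trajectory* $y(s)=y(s;b)$ solves

$$y'=F(y),\qquad y(0)=b,\qquad F(q)=\sum_ap_a(q)v(a). \tag{2}$$

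In the time $t=\log(1+s)$, the vector $w=y/(1+s)$ solves $\dot w=F(w)-w$. In the coordinates $x=x(w)$ and $\mu^i=\gamma^i(w)$ this reads

$$\dot x^i=\frac{f^i(x)}{\mu^i},\qquad \dot\mu^i=\pi^i(x)-\mu^i,\qquad f^i_k(x)=x^i_k\,[\pi^i(k,x^{-i})-\pi^i(x)]. \tag{3}$$

These are replicator dynamics with player-specific speeds, as in Hopkins (2002), Beggs (2005) and Hopkins and Posch (2005). With $|\cdot|$ the Euclidean norm, we study

$$P_K(\varepsilon)=\Pr\Big[\sup_{n\ge0}\big|x(q(n))-x(y(n/K))\big|>\varepsilon\Big]. \tag{4}$$

## 3 An overview

Laslier, Topol and Walliser (2001) showed that strict equilibria are learned with positive probability. Hopkins and Posch (2005) ruled out convergence to linearly unstable rest points, including those on the boundary. Hu, Skyrms and Tarrès (2011) showed that certain non-strict equilibria of signalling games are reached with positive probability. Ianni (2007, Theorem 1) gives the bound $C/(K\varepsilon^2)$ under a contraction hypothesis, for a renormalised version of (1).

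Stronger bounds are known for general stochastic approximations. Benaïm (1999, Section 7) and Borkar (2008, Chapter 4) estimate the probability of lock-in to an attractor; with bounded noise, failure is exponentially unlikely. Thoppe and Borkar (2019) refine this near a linearly stable rest point. The time-uniform bounds of Chen, Maguluri and Zubeldia (2025) and of Li, Luo and Zhang (2026) assume contraction or quasi-strong monotonicity. Dupuis and Kushner (1985) use large deviations to study escape from a neighbourhood of an asymptotically stable point. Hult, Lindhe, Nyquist and Wu (2025) prove a general large deviation principle on bounded time intervals.

Over an infinite horizon, these estimates all rely on attraction. When the attractor is a continuum of equilibria, they control the distance to it but not movement along it. Our result uses three other ingredients.

**The stability radius.** Different histories of the same length lead to states that differ by an element of

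$$V=\operatorname{span}\{v(a)-v(a'):a,a'\in A\}.$$

For a path $z$, write $E_z(s)=|x(z(s))-x(y(s))|$. Define

$$r(\varepsilon)=\inf\Big\{|h|:\ h\in V,\ b+h>0,\ \sup_{s\ge0}E_{y(\cdot\,;b+h)}(s)>\varepsilon\Big\}. \tag{5}$$

The trajectory is *stable* if $r(\varepsilon)>0$ for all $\varepsilon>0$. Nearby trajectories must then stay near it, but need not approach it.

**The cost of a deviation.** A *control* $\nu$ assigns to each $s$, measurably, a probability vector $\nu(s)$ on $A$. It generates the *feasible path* $z(s)=b+\int_0^s\sum_a\nu_av(a)$. With $H(\nu\,|\,p)=\sum_a\nu_a\log(\nu_a/p_a)$, put

$$I_T(\nu)=\int_0^TH\big(\nu(s)\,|\,p(z(s))\big)\,ds,\qquad J(\varepsilon)=\inf\{I_T(\nu):T<\infty,\ E_z(T)>\varepsilon\}. \tag{6}$$

The function $J$ is nondecreasing. We write $J(\varepsilon-)$ for its left limit.

**Regularity.** Consider the linearised equation

$$\dot\zeta=\big(DF(w(t))-\mathrm{Id}\big)\zeta+g(t). \tag{7}$$

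The trajectory is *regular* if, for some $\alpha\in(0,\frac12)$, a bounded linear operator on the continuous functions with norm $\sup_te^{\alpha t}|g(t)|$ assigns to each $g$ a solution $\zeta$ of (7). The initial value $\zeta(0)$ is free, so this is a spectral gap condition and requires no stability.

**Proposition 1.** *The mean trajectory is regular in each of the following cases:*

*(i) $x(y(s))$ converges;*

*(ii) $w(t)$ approaches a periodic orbit of (3);*

*(iii) $\max_a\pi^i(a)/\min_a\pi^i(a)<1+1/(2N+4)$ for every player $i$.*

Regularity allows a perturbed path to be shadowed by an exact solution. The use of shadowing in stochastic approximation comes from Benaïm and Hirsch (1996) and Benaïm (1999, Section 8), and Ianni mentions it in her conclusions. For weighted shadowing under a spectral gap, see Pilyugin (1999) and, for stochastic algorithms, Benaïm (2016). Lemma 2 below is a version of this known tool, and Lemmas 1 and 4 are standard in kind. What is new, to our knowledge, is the characterisation in Theorem 1 and the exact exponent without attraction, whose key step is Lemma 5.

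## 4 The main result

**Theorem 1.** *Let $b>0$ and suppose the mean trajectory is regular. There are constants $\varepsilon_0,c,C>0$, depending only on the game and $b$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) For every $K\ge1$,*

$$P_K(\varepsilon)\le C\exp\{-cK\,r(\varepsilon/2)^2\}.$$

*Outside an event whose probability obeys the same bound, there is also a random $b'>0$ with $|b'-b|\le C\varepsilon$ and $x(q(n))-x(y(n/K;b'))\to0$.*

*(b) We have*

$$-J(\varepsilon)\le\liminf_{K\to\infty}\frac{\log P_K(\varepsilon)}K\le\limsup_{K\to\infty}\frac{\log P_K(\varepsilon)}K\le-J(\varepsilon-).$$

*Hence $P_K(\varepsilon)=e^{-KJ(\varepsilon)+o(K)}$ for all but countably many $\varepsilon\le\varepsilon_0$.*

*(c) We have $c\,r(\varepsilon/2)^2\le J(\varepsilon)\le C\,r(\varepsilon)^2$ and $r(\varepsilon)\le C\varepsilon$.*

*Consequently, $P_K(\varepsilon)$ decays exponentially in $K$ for every $\varepsilon>0$ if and only if the trajectory is stable. The "only if" part holds without regularity.*

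Ianni's theorem is stated for a variant in which each player's propensities are rescaled to the total $K+n\underline\pi$ at time $n$. Rescaling changes the law of play, so we treat that variant separately.

**Remark 1.** *For the rescaled process with positive $b\in\Delta$, take $F(q)=\underline\pi x(q)+f(x(q))$ and $V=\{h:\gamma^i(h)=0\text{ for all }i\}$. Then $x(y(s))$ solves the standard replicator equation in the time $\underline\pi^{-1}\log(1+\underline\pi s)$, and Theorem 1(a) holds for every convergent trajectory. In particular, if the replicator flow contracts exponentially on a forward invariant neighbourhood of $b$, the bound $C/(K\varepsilon^2)$ improves to $Ce^{-cK\varepsilon^2}$.*

We return to (1) and give conditions for stability that can be read from the payoffs. For a Nash equilibrium $x^*$, let $A^i_*$ be the set of pure best replies of player $i$. Call $x^*$ *flat* if, for each $i$, the restriction of $\pi^i$ to $\times_jA^j_*$ does not depend on $a_i$.

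Strict equilibria are flat. So is every pure Nash equilibrium of a finite extensive game without chance moves in which no player is indifferent between two terminal nodes. Indeed, a best reply earns the equilibrium payoff and so reaches the equilibrium terminal node. It therefore prescribes the equilibrium moves along the equilibrium path, and every profile of best replies follows that path.

**Corollary 1.** *Among the vectors $b\ge0$ with positive totals $\gamma^i(b)$, let $U$ be the set of those whose mean trajectory converges to a flat equilibrium. Then $U$ is relatively open and contains every $b$ for which $x(b)$ is flat.*

*For each compact subset of $U$ there are $c,C>0$ such that the following holds for all positive $b$ in that subset, all $K\ge1$ and all $\varepsilon\in(0,1]$. With probability at least $1-Ce^{-cK\varepsilon^2}$, play stays within $\varepsilon$ of the mean trajectory forever, and converges to a flat equilibrium with the same best replies as the limit of that trajectory.*

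*For positive $b\in U$, the exponent $J(\varepsilon)$ is of exact order $\varepsilon^2$ as $\varepsilon\to0$.*

Thus experienced players who start near a pure equilibrium of such an extensive game learn its outcome with probability exponentially close to one, even if it is not subgame perfect. For the deterministic replicator dynamics in these games, see Cressman and Schlag (1998).

The next application is global. A game has *potential* $\Phi$ if $\pi^i(a)-\Phi(a)$ does not depend on $a_i$, for each $i$.

**Corollary 2.** *In a potential game, the mean trajectory from every $b>0$ converges to a Nash equilibrium, so Theorem 1 applies. Let $\Phi_\infty(b)$ be the potential at the limit. The trajectory is stable if and only if $\Phi_\infty(b+h)=\Phi_\infty(b)$ for all small $h\in V$. This holds for all $b$ in an open dense set.*

For example, let two players with two actions each both receive $1$ at the profile $(1,1)$ and $2$ otherwise. Every Nash equilibrium pays $2$, so every trajectory is stable. From a symmetric start, the probability $\xi$ of action 1 solves $\xi'=-\xi^2(1-\xi)/\gamma$ with $\gamma\sim2s$. Hence $\xi\sim2/\log s$. Convergence is logarithmic and the limit is not an isolated equilibrium, yet $P_K(\varepsilon)$ is exponentially small.

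We end this section with an outline of the proof. By Lemma 1, the noise accumulated up to time $s$ grows more slowly than $s^{1-\alpha}$. By Lemma 2, all of it can be traded for one small change of the initial condition within $V$. This gives (a). Conversely, Lemma 3 shows that early play can imitate a change $h\in V$ at a cost of order $|h|^2$.

Lemma 4 gives exact exponents on bounded intervals. The remaining difficulty is that tiny disturbances, spread over an infinite future, might complete a deviation more cheaply than any finite control. Lemma 5 excludes this by moving their effect to the first unit of time at negligible cost. The modified path must remain feasible even when some actions have vanishing probability, and this requires estimates of relative as well as absolute errors.

## 5 Conclusions

Along regular trajectories, the speed of convergence does not decide whether reinforcement learning follows its mean dynamics forever. Lyapunov stability within $V$ is the exact condition for an exponentially small failure probability. The exponent is the value of a control problem over finite horizons.

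Some questions remain open. We do not know whether stability suffices along trajectories that are not regular. For unstable trajectories, the theorem rules out exponential decay but does not decide whether $P_K(\varepsilon)$ tends to zero more slowly. Finally, the exponent is identified only at small $\varepsilon$ where $J$ is continuous.

## Appendix

The constants $c,C>0$ may change from line to line. They never depend on $K$, $\varepsilon$, $\varepsilon_0$, the horizons $S,T$, or the parameters $\eta,\theta,L$ below. Write $v\nu=\sum_a\nu_av(a)$, so that $F=vp$.

The formulas for $x$, $p$ and $F$ make sense whenever all totals $\gamma^i(q)$ are positive, even if some entries of $q$ are not. Since $\sum_ap_a=1$, differences of values of $F$ lie in $V$, and so does the range of $DF$. For a coordinate $j=(i,k)$ we have $F_j=q_jG_j$, where $G_j=\pi^i(k,x^{-i})/\gamma^i$.

Feasible paths satisfy $\gamma^i(z(s))\ge\gamma^i(b)+\underline\pi s$ and $|z(s)|\le C(1+s)$. So all points within a small fixed multiple of $1+s$ of a feasible $z(s)$ lie in a convex set of the form $\{q:\min_i\gamma^i(q)\ge c(1+s),\ |q|\le C(1+s)\}$. On this set, by homogeneity,

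$$|Dx|+|DF|\le\frac C{1+s},\qquad |D^2F|+|DG|\le\frac C{(1+s)^2}. \tag{8}$$

Put $\beta=1-\alpha\in(\frac12,1)$ and $\|u\|=\sup_s(1+s)^{-\beta}|u(s)|$, where the supremum is over the interval under consideration. Define

$$m_z(s)=z(s)-z(0)-\int_0^sF(z),\qquad \tau_T(z)=\sup_{s\ge T}\frac{|m_z(s)-m_z(T)|}{(1+s)^\beta}.$$

If $z$ is feasible, $m_z$ takes values in $V$. Moreover $z-y=m_z+\int(F(z)-F(y))$, and $F$ is a Lipschitz function of $x\in\Delta$. Hence

$$E_z\le\varepsilon\text{ on }[0,S]\quad\Longrightarrow\quad|z(s)-y(s)|\le C(\varepsilon+\|m_z\|)(1+s)\text{ on }[0,S]. \tag{9}$$

Let $Z$ be the linear interpolation of $Z(n/K)=q(n)/K$. It is feasible, with control the point mass at $a(n)$ on $[n/K,(n+1)/K)$.

**Lemma 1.** *For $K\ge1$, $T\ge0$ and $\eta>0$,*

$$\Pr[\tau_T(Z)>\eta]\le C\exp\{-cK\eta^2(1+T)^{2\beta-1}\}.$$

**Proof.** We may assume that $X=K\eta^2(1+T)^{2\beta-1}$ exceeds a large constant, since otherwise the claim follows by enlarging $C$. The martingale $M(n)=\sum_{l<n}[v(a(l))-F(q(l))]$ has bounded increments. By (8),

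$$|m_Z(s)-M(\lfloor Ks\rfloor)/K|\le C(1+\log(1+s))/K. \tag{10}$$

For $s\ge T$ we have $\eta(1+s)^\beta\ge\sqrt{X(1+s)/K}$, which is at least four times the right side of (10). So $\tau_T(Z)>\eta$ implies that, for some $s\ge T$,

$$|M(\lfloor Ks\rfloor)-M(\lfloor KT\rfloor)|>K\eta(1+s)^\beta/2.$$

On the block $2^j\le(1+s)/(1+T)<2^{j+1}$, at most $K2^{j+1}(1+T)$ increments are involved. The maximal Azuma–Hoeffding inequality, applied to each coordinate, bounds the probability for this block by $2d\exp\{-cX2^{j(2\beta-1)}\}$. Summing over $j\ge0$ proves the claim. ∎

**Lemma 2.** *Suppose the trajectory is regular. There is $\delta>0$ with the following property. Let $0<S\le\infty$. On $[0,S]$, let $z$ be continuous with $|z(s)-y(s)|\le\delta(1+s)$, and let $e$ be continuous and $V$-valued with $e(0)=0$ and $\|e\|\le\delta$. Then there is a continuous $\tilde z$ such that*

$$\tilde z(0)-z(0)\in V,\qquad m_{\tilde z}=m_z-e,\qquad\|\tilde z-z\|\le C\|e\|.$$

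**Proof.** Substitute $u(s)=e^t\zeta(t)$ in (7) and rescale $g$ likewise. Regularity gives a linear operator $R_0$, bounded for $\|\cdot\|$, such that $u=R_0g$ solves

$$u'=DF(y)u+g/(1+s). \tag{11}$$

We first modify $R_0$ so that it preserves $V$-valued functions. Let $Y$ be the space of initial values of the homogeneous solutions with finite norm. We claim that $Y+V=\mathbb R^d$.

If not, take a unit vector $\lambda$ orthogonal to $Y+V$. Every solution of (11) satisfies $(\lambda\cdot u)'=\lambda\cdot g/(1+s)$. Take $g=\chi(s)(1+s)^\beta\lambda$, where $\chi$ is continuous with compact support and $0\le\chi\le1$. For large $s$, $u=R_0g$ coincides with a homogeneous solution of finite norm, so $\lambda\cdot u(s)=0$ there. Thus

$$\int_0^\infty\chi(s)(1+s)^{\beta-1}ds=|\lambda\cdot u(0)|\le\|R_0\|.$$

This fails if $\chi=1$ on a long enough interval, which proves the claim.

Choose a linear map $Q:\mathbb R^d\to Y$ such that $\mathrm{Id}-Q$ has range in $V$. Let $Rg$ be $R_0g$ minus the homogeneous solution starting at $Q(R_0g)(0)$. Then $R$ is bounded, $Rg$ solves (11), and $Rg$ is $V$-valued whenever $g$ is. For finite $S$, extend $g$ as a constant beyond $S$, which preserves its norm.

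For continuous $V$-valued $u$, put

$$\mathcal N(u)=(1+s)\big[F(z-e+u)-F(z)-DF(y)u\big].$$

This function is $V$-valued. If $\delta\le\rho$ and $\|u\|\le\rho$, then $z-e+u$ is within $3\rho(1+s)$ of $y(s)$. By (8), for small $\rho$ the map $\mathcal N$ is $C\rho$-Lipschitz on this ball, and $\|\mathcal N(0)\|\le C\|e\|$.

Choose $\rho$, and then $\delta$, so small that $R\mathcal N$ is a $\frac12$-contraction of the ball into itself. Its fixed point satisfies $\|u\|\le C\|e\|$ and $u'=F(z-e+u)-F(z)$. The path $\tilde z=z-e+u$ has the required properties. ∎

Fix a linear map $\Theta:V\to\{\sigma\in\mathbb R^A:\sum_a\sigma_a=0\}$ with $v\Theta h=h$ for all $h\in V$. One exists by the definition of $V$.

**Lemma 3.** *For small $\varepsilon$, and without assuming regularity, $r(\varepsilon)\le C\varepsilon$ and $J(\varepsilon)\le Cr(\varepsilon)^2$.*

**Proof.** Let $u:[0,1]\to V$ be continuously differentiable, with $u(0)=0$ and $|u|+|u'|\le\rho$ for a small $\rho$. On $[0,1]$ we have $p_a(y)\ge c$. So $\nu=p(y)+\Theta u'$ is a control, and it generates $y+u$. Since $H(\nu|p)\le\sum_a(\nu_a-p_a)^2/p_a$, its cost is at most $C\rho^2$.

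Take $h_0=v(a)-v(a')$ with $a_i\ne a'_i$ for some $i$. Player $i$'s block of $h_0$ has entries of both signs, so $Dx(q)h_0\ne0$ for every $q>0$. For a large constant $C_1$ and small $\varepsilon$, adding $C_1\varepsilon h_0$ to $y(0)$ or to $y(1)$ therefore changes $x$ by more than $\varepsilon$. The first fact gives $r(\varepsilon)\le C\varepsilon$. The second, with $u(s)=sC_1\varepsilon h_0$, gives $J(\varepsilon)\le C\varepsilon^2$.

Now let $h$ be admissible in (5), with $|h|\le r(\varepsilon)+\varepsilon$, and let its deviation exceed $\varepsilon$ at time $S$. If $S\le1$, then $\varepsilon\le C|h|$, so $J(\varepsilon)\le C|h|^2$. If $S>1$, use $u(s)=s[y(s;b+h)-y(s)]\in V$ on $[0,1]$, and afterwards follow $y(\cdot\,;b+h)$ at no cost. Again $J(\varepsilon)\le C|h|^2$. Take the infimum over $h$. ∎

**Lemma 4.** *Fix $T<\infty$. Let $\mathcal X$ be the compact space of integrated controls $\phi(s)=\int_0^s\nu$ on $[0,T]$, with the uniform norm. As $K\to\infty$, the integrated control of $Z$ satisfies the large deviation principle on $\mathcal X$ with speed $K$ and rate function $I_T$.*

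**Proof.** Suppose first that the profiles are independent with the uniform distribution $p^0$ on $A$. Mogulskii's theorem (Dembo and Zeitouni 1998, Section 5.1) then gives the principle with rate $I^0=\int_0^TH(\nu|p^0)$.

On $[0,T]$, feasible paths stay in a compact subset of the positive orthant, where each $\log p_a$ is Lipschitz. So the likelihood ratio of the first $\lceil KT\rceil$ profiles under (1), relative to uniform play, is $\exp\{K\Psi(\phi)+O(1)\}$ uniformly, where

$$\Psi(\phi)=\sum_a\int_0^T\log\frac{p_a(b+v\phi(s))}{p^0_a}\,d\phi_a(s).$$

The functional $\Psi$ is bounded. It is continuous because uniform convergence of $\phi$ gives uniform convergence of the integrands and weak convergence of the measures $d\phi_a$.

Tilting by $e^{K\Psi}$, for bounded continuous $\Psi$, changes the rate function to $I^0-\Psi-\inf(I^0-\Psi)$ (den Hollander 2000, Theorem III.17). Here $I^0-\Psi=I_T$, whose infimum is zero. ∎

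**Lemma 5.** *Suppose the trajectory is regular and $\varepsilon_0$ is small enough. Let $0<\varepsilon'<\varepsilon''\le\varepsilon_0$ and $0\le L<J(\varepsilon')$. There is $\eta>0$ such that, for every $T\ge1$ and every control $\nu$ on $[0,\infty)$ with path $z$,*

$$I_T(\nu)\le L\ \text{ and }\ \tau_T(z)\le\eta\quad\Longrightarrow\quad E_z(s)<\varepsilon''\text{ for all }s.$$

**Proof.** Put $\eta=\theta\varepsilon_0$, where $\theta\in(0,\frac12)$ will be chosen independently of $T$ and $\nu$. Suppose $E_z$ first equals $\varepsilon''$ at time $S$. Since $L<J(\varepsilon')$, we have $S>T$. We construct a control that contradicts the definition of $J(\varepsilon')$.

*Step 1: the size of the controlled disturbance.* Put $m(s)=m_z(\min(s,T))$ and $\ell=H(\nu|p(z))$. On $[0,T]$ we have $m'=v(\nu-p(z))$. Lemma 3 gives $\sqrt L\le C\varepsilon_0$. By Pinsker's inequality, $|m'|\le C\sqrt\ell$. Hence $|m(s)|\le C\sqrt{Ls}$, and $\|m\|\le C\varepsilon_0$.

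We also need a relative bound. Put $\sigma_a=|\sqrt{\nu_a}-\sqrt{p_a(z)}|$. Then $\sum_a\sigma_a^2\le\ell$ and $|\nu_a-p_a(z)|\le2\sigma_a\sqrt{\nu_a}+\sigma_a^2$. For $j=(i,k)$ we have $z_j'\ge\underline\pi\sum_{a:a_i=k}\nu_a$. Summing over these profiles gives $|m_j'|\le C\big(\sqrt{\ell z_j'}+\ell\big)$. Since $z_j\ge b_j$ and $\int_0^Tz_j'/z_j^2\le1/b_j$, the Cauchy–Schwarz inequality yields

$$\int_0^T\frac{|m_j'|}{z_j}\,ds\le C\Big(\sqrt{L/b_j}+L/b_j\Big)\le C\varepsilon_0. \tag{12}$$

*Step 2: removing the late disturbance and a fraction of the early one.* Put $e=(m_z-m)+\theta m$. Then $\|e\|\le C\theta\varepsilon_0$ and $\|m_z\|\le C\varepsilon_0$. By (9), Lemma 2 applies on $[0,S]$ when $\varepsilon_0$ is small. It gives $\tilde z$ with

$$m_{\tilde z}=(1-\theta)m,\qquad\|\tilde z-z\|\le C\theta\varepsilon_0,\qquad h:=\tilde z(0)-b\in V. \tag{13}$$

*Step 3: relative closeness.* Put $\rho_j=\tilde z_j/z_j-1$. On $[0,T]$ we have $z_j'=z_jG_j(z)+m_j'$ and $\tilde z_j'=\tilde z_jG_j(\tilde z)+(1-\theta)m_j'$. Therefore

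$$\rho_j'=(1+\rho_j)\big(G_j(\tilde z)-G_j(z)\big)-(\rho_j+\theta)\,m_j'/z_j.$$

By (8) and (13), $|\rho_j(0)|\le C\theta\varepsilon_0$ and

$$\int_0^T|G_j(\tilde z)-G_j(z)|\,ds\le C\theta\varepsilon_0\int_0^\infty(1+s)^{\beta-2}ds\le C\theta\varepsilon_0.$$

Together with (12), Gronwall's inequality gives $|\rho_j|\le C\theta\varepsilon_0$ on $[0,T]$. For small $\varepsilon_0$, it follows that $\tilde z>0$ and

$$|p_a(\tilde z)/p_a(z)-1|\le\theta/2\quad\text{on }[0,T],\text{ for all }a. \tag{14}$$

*Step 4: a control for $\tilde z$.* On $[0,T]$, define $\hat p$ by $p(\tilde z)=(1-\theta)p(z)+\theta\hat p$. By (14), $\hat p$ is a probability vector with $\hat p\ge p(z)/2$. Put $\tilde\nu=(1-\theta)\nu+\theta\hat p$. Then

$$v\tilde\nu=F(\tilde z)+(1-\theta)m'=\tilde z'.$$

Joint convexity of relative entropy gives $H(\tilde\nu|p(\tilde z))\le(1-\theta)\ell$. On $[T,S]$, the path $\tilde z$ solves $\tilde z'=F(\tilde z)$ from a positive point, and we take $\tilde\nu=p(\tilde z)$ at no cost. The total cost is at most $L$.

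*Step 5: restoring the initial condition.* On $[0,1]$ we have $\tilde\nu_a\ge c\theta$, while $|\Theta h|\le C\theta\varepsilon_0$. So for small $\varepsilon_0$, $\hat\nu=\tilde\nu+\mathbf 1_{[0,1]}\Theta h$ is a control. Started at $b$, it generates $\hat z(s)=\tilde z(s)-\max(1-s,0)\,h$.

Only the cost on $[0,1]$ has changed. There the probabilities $p_a(\hat z)$ and $p_a(\tilde z)$ are bounded below by a constant, and $H$ is uniformly continuous on the corresponding compact set. Hence $I_S(\hat\nu)\le L+\omega(\theta)$, where $\omega(\theta)\to0$ as $\theta\to0$, uniformly in $T$, $S$ and $\nu$. By (8) and (13), also $E_{\hat z}(S)\ge\varepsilon''-C\theta$.

For small $\theta$ we obtain $I_S(\hat\nu)<J(\varepsilon')$ and $E_{\hat z}(S)>\varepsilon'$, a contradiction. ∎

### Proof of Theorem 1

*(a)* We may assume $r(\varepsilon/2)>0$. Put $\eta=c_1r(\varepsilon/2)$ for a small constant $c_1$. By Lemma 3, $\eta\le Cc_1\varepsilon$. By Lemma 1 with $T=0$, it suffices to prove both assertions on the event $\|m_Z\|\le\eta$.

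Suppose $E_Z$ first equals $\varepsilon$ at time $S$. By (9), Lemma 2 applies on $[0,S]$ with $z=Z$ and $e=m_Z$. It gives $\tilde z=y(\cdot\,;b+h)$ with $h\in V$ and $\|\tilde z-Z\|\le C\eta$. For small $c_1$ we have $b+h>0$ and $|h|<r(\varepsilon/2)$. So $E_{\tilde z}(S)\le\varepsilon/2$, and (8) gives $E_Z(S)\le\varepsilon/2+C\eta<\varepsilon$, a contradiction.

Thus $E_Z<\varepsilon$ at all times, and Lemma 2 applies with $S=\infty$. It gives $b'>0$ with $|b'-b|\le C\eta$ and

$$|x(Z(s))-x(y(s;b'))|\le C\eta(1+s)^{\beta-1}\to0.$$

*(b), lower bound.* Let $\nu$ generate $z$, with $E_z(T)>\varepsilon_1>\varepsilon$. The condition $E_Z(T)>\varepsilon_1$ defines an open subset of $\mathcal X$. By Lemma 4 it has probability at least $e^{-KI_T(\nu)-o(K)}$. Since $E_Z$ is Lipschitz uniformly in $K$, for large $K$ it implies $E_Z(\lfloor KT\rfloor/K)>\varepsilon$. Optimise over $T$ and $\nu$. Regularity was not used.

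*(b), upper bound.* Assume $J(\varepsilon-)>0$, as otherwise there is nothing to prove. Take $\varepsilon'<\varepsilon''<\varepsilon$ and $0\le L<J(\varepsilon')$, and let $\eta$ be given by Lemma 5. By Lemma 1, we can fix $T\ge1$ so large that $\Pr[\tau_T(Z)>\eta/2]\le Ce^{-KL}$.

Fix a small $\rho>0$. By the upper bound of Lemma 4 for closed sets, outside an event of probability at most $e^{-KL+o(K)}$, the path $Z$ is within $\rho$ on $[0,T]$ of the path of some control with $I_T\le L$. Continue that control after $T$ by the control of $Z$. The resulting path $z$ satisfies $|z-Z|\le\rho$ at all times. By (8),

$$\tau_T(z)\le\tau_T(Z)+C\rho\sup_s\frac{\log(1+s)}{(1+s)^\beta},\qquad E_Z\le E_z+C\rho.$$

If $\rho$ is small and $\tau_T(Z)\le\eta/2$, Lemma 5 gives $E_Z\le\varepsilon''+C\rho<\varepsilon$ at all times. So $\limsup K^{-1}\log P_K(\varepsilon)\le-L$. Let $L\uparrow J(\varepsilon')$ and then $\varepsilon'\uparrow\varepsilon$. The last assertion of (b) holds because a monotone function has at most countably many jumps.

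*(c)* The upper bounds are Lemma 3. The lower bound follows from (a) and the lower bound in (b).

Finally, if the trajectory is stable, (a) gives exponential decay for small $\varepsilon$, and hence for all $\varepsilon$. If it is not stable, then $r(\varepsilon)=0$ for all small $\varepsilon$. Lemma 3 and the lower bound in (b) then give $P_K(\varepsilon)=e^{-o(K)}$, without regularity. ∎

### Proof of Proposition 1

The existence of a bounded solution operator for (7) is preserved by three operations:

- extending from $[t_0,\infty)$ to $[0,\infty)$, by solving backwards;
- a differentiable change of variables $\zeta=P(t)\xi$ with $P$ and $P^{-1}$ bounded;
- perturbing the coefficient matrix by less, in supremum norm, than the reciprocal of the operator's norm, by a Neumann series.

Let $B$ be a constant matrix with no eigenvalue of real part $-\alpha$. Let $\Pi_-$ and $\Pi_+$ be its spectral projections for real parts below and above $-\alpha$. Then

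$$\zeta(t)=\int_{t_0}^te^{B(t-\sigma)}\Pi_-g(\sigma)\,d\sigma-\int_t^\infty e^{B(t-\sigma)}\Pi_+g(\sigma)\,d\sigma \tag{15}$$

defines a solution operator whose norm is bounded independently of $t_0$. Only finitely many $\alpha$ are excluded. So a trajectory is regular whenever the coefficient matrix converges after a change of variables as above.

*(i)* Here $F(y(s))$ converges, and $w(t)$ has the same limit, whose totals are at least $\underline\pi$. So $DF(w(t))$ converges.

*(ii)* Let $\Gamma$ be the periodic solution, which by (i) we may take to be nonconstant. For large $t$, projection onto its orbit gives a differentiable phase $\varphi(t)$ with $w(t)-\Gamma(\varphi(t))\to0$ and $\dot\varphi\to1$. Floquet's theorem gives a real, periodic, invertible $P$ and a constant $B$ with $P'=(DF(\Gamma)-\mathrm{Id})P-PB$. After the substitution $\zeta=P(\varphi(t))\xi$, the coefficient matrix converges to $B$.

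*(iii)* Use the coordinates $(x,\log\mu)$. The derivative of this change of coordinates and its inverse are bounded along the trajectory. Give tangent vectors the norm $\max_i\max(|\delta x^i|_1,|\delta\log\mu^i|)$. Put $\omega_i=\max\pi^i-\min\pi^i$ and $\kappa=\max_i\omega_i/\min\pi^i$.

For a unit tangent vector, multilinearity gives

$$|\delta\pi^i(k,x^{-i})|\le(N-1)\omega_i/2,\qquad|\delta\pi^i(x)|\le N\omega_i/2.$$

Hence $|\delta f^i|_1\le(N+1)\omega_i$. Also $|f^i|_1\le\omega_i$, and $\mu^i(t)$ approaches the interval $[\min\pi^i,\max\pi^i]$. It follows that

$$|\delta(f^i/\mu^i)|_1\le(N+2)\kappa+o(1),\qquad|\delta(\pi^i/\mu^i-1)+\delta\log\mu^i|\le(N/2+1)\kappa+o(1).$$

So the linearisation of (3) differs from $\operatorname{diag}(0,-\mathrm{Id})$ by at most $(N+2)\kappa+o(1)$. For that constant matrix, (15) has norm at most $1/\alpha$. By hypothesis we can choose $\alpha$ with $(N+2)\kappa<\alpha<\frac12$. ∎

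### Proof of Remark 1

Put $g_n=K+n\underline\pi$. When $a$ is played, the rescaled process has increments

$$q^i(n+1)-q^i(n)=\underline\pi x^i+\frac{g_{n+1}}{g_n+\pi^i(a)}\big(v^i(a)-\pi^i(a)x^i\big).$$

They are bounded, with conditional mean $F(q(n))+O(1/(K+n))$. Taking $M$ to be the sum of the centred increments, (10) and Lemma 1 still hold.

Both $Z(s)$ and $y(s)$ are positive with totals $1+\underline\pi s$. So $m_Z$ is $V$-valued, and $x(y(s))$ solves $x'=f(x)/(1+\underline\pi s)$. The new $F$ is again a polynomial in $x(q)$ whose differences lie in $V$. Also $r(\varepsilon)\le\varepsilon$ for small $\varepsilon$, since $x(b+h)=b+h$. The proofs of (9), Lemma 2, Proposition 1(i) and Theorem 1(a) therefore apply unchanged.

Under contraction at rate $\lambda$, the replicator solution satisfies $|x(t+\sigma)-x(t)|\le e^{-\lambda t}|x(\sigma)-x(0)|$ for all $\sigma\ge0$, so it converges. Contraction also gives $r(\varepsilon)\ge\varepsilon$ for small $\varepsilon$. Ianni's clock $\sum_{l<n}1/g_l$ differs from ours by $O(1/K)$. This does not affect the bound, which is trivial unless $\varepsilon\sqrt K$ is large. ∎

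### Proof of Corollary 1

If $x(b)$ is flat, then $x(y(s))$ is constant, so $b\in U$. Now fix any $b\in U$, with limit $x^*$. We work in the affine hull of $\Delta$.

Let $\xi$ collect the coordinates $x^i_k$ with $k\notin A^i_*$. By flatness, $f$ vanishes on $\{\xi=0\}$, so $f=\sum_j\xi_jf_{(j)}$ for polynomial maps $f_{(j)}$. On a small ball $O$ around $x^*$, each $\pi^i(x)$ is bounded away from zero, and $\pi^i(k,x^{-i})-\pi^i(x)\le-c$ for $k\notin A^i_*$.

While a solution of (3) remains in $O$ after time $t_0$, each $\mu^i$ stays bounded and bounded away from zero. For $j=(i,k)$ with $k\notin A^i_*$,

$$\xi_j(t)=\xi_j(t_0)\exp\int_{t_0}^t\frac{\pi^i(k,x^{-i})-\pi^i(x)}{\mu^i}. \tag{16}$$

Hence $|\xi|+|\dot x|\le C|\xi(t_0)|e^{-c(t-t_0)}$. Choose $t_0$ so large that the trajectory from $b$ is very close to $x^*$. Then every solution started close enough to $b$ in $\mathbb R^d$ stays in $O$ after $t_0$, and converges to a point of $O\cap\{\xi=0\}$. Any such point that lies in $\Delta$ is a flat equilibrium with best reply sets $A^i_*$. So $U$ is relatively open.

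Consider two such solutions $(x,\mu)$ and $(\bar x,\bar\mu)$. Let $\psi(t)$ be the supremum of $|x-\bar x|+|\mu-\bar\mu|$ over $[t_0,t]$. By (16) and the factorisation of $f$,

$$|\xi-\bar\xi|+|\dot x-\dot{\bar x}|\le C(1+t-t_0)e^{-c(t-t_0)}\psi(t).$$

The equation for $\mu$ gives $|\mu-\bar\mu|(t)\le\psi(t_0)+C\sup_{[t_0,t]}|x-\bar x|$. Gronwall's inequality, with an integrable kernel, now yields $\psi(t)\le C\psi(t_0)$. With smooth dependence on $[0,t_0]$, we obtain

$$\sup_s\frac{|y(s;b')-y(s;b'')|}{1+s}\le C|b'-b''|\quad\text{for all }b',b''\in\mathbb R^d\text{ near }b. \tag{17}$$

For positive $b$ this gives $r(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. By Theorem 1(c), $J(\varepsilon)$ has order $\varepsilon^2$.

It remains to prove the uniform bound. Neither Proposition 1(i) nor Lemma 2 requires the entries of $b$ to be positive. Lemma 1 and (9) hold with common constants for all positive $b'$ near $b$. Start the process at $Kb'$, measure $E_Z$ against $y(\cdot\,;b')$, and suppose $\|m_Z\|\le c_1\varepsilon$.

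If $|b'-b|$ and $\varepsilon$ are small, (9) and (17) keep $Z$ within $\delta(1+s)$ of $y(s;b)$ as long as $E_Z\le\varepsilon$. The proof of Theorem 1(a) then applies, with (17) in place of the definition of $r$. It shows that $E_Z<\varepsilon$ at all times and that $x(Z(s))$ converges to a point of $O\cap\{\xi=0\}$, necessarily in $\Delta$. By Lemma 1, the exceptional probability is at most $Ce^{-cK\varepsilon^2}$.

A finite cover gives uniformity on compact subsets of $U$. Decreasing $c$ extends the bound to all $\varepsilon\le1$. ∎

### Proof of Corollary 2

We use the Łojasiewicz length argument, as in Absil, Mahony and Andrews (2005). Put $u^i_k=\sqrt{x^i_k}$, so that $u$ lies on a product of unit spheres, and let $W(u)=\Phi(x)$. Then (3) gives $\dot u^i=\operatorname{grad}_iW/(4\mu^i)$. Locally uniformly in $b$, it follows that

$$\dot W\ge c\,|\operatorname{grad}W|^2\qquad\text{and}\qquad\dot W\ge c\,|\operatorname{grad}W|\,|\dot u|.$$

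So $W$ increases to a critical value, which we denote by $\Phi_\infty(b)$.

The gradient inequality of Łojasiewicz (1963) has the following consequence for an analytic function on a compact analytic manifold. There are finitely many critical values, and there are $c>0$ and $\vartheta\in(0,1)$ such that $|\operatorname{grad}W|\ge c|W-\lambda|^{1-\vartheta}$ whenever $\lambda$ is a critical value and $|W-\lambda|\le c$. Integrating gives

$$\int_{t_0}^\infty|\dot u|\,dt\le C\big(\Phi_\infty(b)-W(u(t_0))\big)^\vartheta \tag{18}$$

as soon as the bracket is at most $c$. Hence $x$ converges. The limit is a Nash equilibrium, since by (3) the probability of a strictly better reply would otherwise grow without bound.

Suppose $\Phi_\infty(b+h)=\Phi_\infty(b)$ for all small $h\in V$. Choose $t_0$ so that the right side of (18) is as small as desired. By continuity on $[0,t_0]$, for small $h$ the trajectory from $b+h$ is close to that from $b$ up to time $t_0$, and (18) is small for it too. This proves stability.

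Otherwise, arbitrarily small $h\in V$ change $\Phi_\infty$ by at least the smallest gap between critical values. The limits are then a fixed distance apart, so the trajectory is not stable.

Finally, $\Phi_\infty=\sup_tW(u(t))$ is lower semicontinuous in $b$ and takes finitely many values. In any nonempty open set, the points where it attains its maximum over that set therefore form a nonempty open subset. So $\Phi_\infty$ is locally constant on an open dense set. ∎
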